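\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}

\title{On the Optimal Sample Complexity of Learning\\ Continuous Pairwise Markov Random Fields}
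\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many i.i.d.\ samples are needed to learn a pairwise Markov Random Field (MRF) with $p$ bounded continuous variables and maximum degree $d$. The guarantees of Shah et al.\ (2021) \cite{SSW21} grow exponentially in $d$, as they must for binary variables. We show that $\mathrm{poly}(d)\log p$ samples suffice for every analytic family of sufficient statistics. For polynomial or harmonic statistics of degree $K$, we determine the minimax sample complexity up to constants. It is $d^{4K}\tmin^{-2}\log p$ for recovering the graph, where $\tmin$ is the weakest interaction, and $d^{4K+1}\alpha^{-2}\log p$ for recovering all parameters to accuracy $\alpha\le\tmin$. These rates are attained in time nearly quadratic in $p$ and polynomial in $d$, with one exception: for graph recovery with harmonic statistics, this running time costs an extra factor $d$ in samples. We also exhibit infinitely differentiable statistics for which exponentially many samples are necessary.
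\end{abstract}

\section{Introduction}

\subsection{Background}
A Markov random field encodes the conditional independences of a distribution in a graph. Consider $p$ variables, maximum degree $d$, and interactions of bounded strength. When the variables are discrete, efficient methods recover the graph from $\exp(O(d))\log p$ samples \cite{KM17,VML19}, and Santhanam and Wainwright (2012) \cite{SW12} proved that exponential growth in $d$ is unavoidable.

Shah et al.\ (2021) \cite{SSW21} carried interaction screening over to bounded continuous variables. They replaced the usual incoherence and eigenvalue assumptions by a lower bound $\kappa$ on a conditional entropy power. Their Theorem 4.3 recovers the graph from $\exp(\Theta(d))\kappa^{-2}\tmin^{-4}\log p$ samples. Their Theorem 4.4 recovers all parameters to accuracy $\alpha$ from a number of samples that grows as $\alpha^{-(8d+16)}$. Exponential growth in $d$ was taken there as the natural target, by analogy with the binary lower bound.

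The analogy turns out to be misleading. A local field of strength $d$ freezes a binary variable, except with probability $e^{-\Theta(d)}$. The same field only confines a continuous variable to a window of width about $1/d$, or $1/\sqrt d$ on a circle. Motion inside this window still carries information about the interactions. This work determines how much.

\begin{table}[t]
\centering\small
\caption{Samples needed for statistics of fixed degree $K$ and bounded parameters, with $\alpha\le\tmin$. The last three rows use no condition on the distribution beyond membership in the model class.}
\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|}
\hline
Work & Setting & Structure & All parameters\\
\hline\hline
Shah et al.\ \cite{SSW21} & entropy condition & $e^{\Theta(d)}\kappa^{-2}\tmin^{-4}\log p$ & $(d/\alpha)^{\Omega(d)}$\\
\hline
Smedira et al.\ \cite{SJMVL26} & polynomial, on $\R^p$ & $\mathrm{poly}(p)\,d^{O(K^2)}\tmin^{-4}$ & multilinear case only\\
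\hline
This work & polynomial, on $[-1,1]^p$ & $O(d^{4K}\tmin^{-2}\log p)$ & $O(d^{4K+1}\alpha^{-2}\log p)$\\
This work & harmonic & $O(d^{4K}\tmin^{-2}\log p)\,{}^\dagger$ & $O(d^{4K+1}\alpha^{-2}\log p)$\\
This work & lower bound, both cases & $\Omega(d^{4K}\tmin^{-2}\log p)$ & $\Omega(d^{4K+1}\alpha^{-2}\log p)$\\
\hline
\end{tabular}

\smallskip
$^\dagger$By exhaustive search. The polynomial-time version uses $O(d^{4K+1}\tmin^{-2}\log p)$ samples.
\end{table}

\subsection{Contributions}
Our results fall into two groups; see also Table \ref{tab}.

\medskip\noindent
\textbf{Finite Sample Guarantees.} We recover the structure and the parameters with a number of samples that is polynomial in $d$, logarithmic in $p$, and quadratic in the inverse accuracy (Theorems \ref{thm:structure} and \ref{thm:parameter}). No entropy condition is needed. We assume instead a rank condition on the derivatives of the known basis (Condition \ref{cond}). It does not involve the unknown distribution, and it holds for all analytic bases, including those of every example in \cite{SSW21}. The estimator applies integration by parts on a grid whose cells are as small as the windows described above. It is arranged so that the estimation errors at the two ends of an edge bias the result only through their product.

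\medskip\noindent
\textbf{Matching Lower Bounds.} For polynomial and harmonic statistics of any degree, we prove that our dependence on the degree, the interaction strengths, the accuracy, the dimension and the confidence is optimal (Theorem \ref{thm:lower} and Corollary \ref{cor}). In particular, learning all the parameters is harder than learning the edge parameters by exactly a factor of order $d$. We also show that smoothness of the basis alone does not give a polynomial bound (Proposition \ref{prop:exp}).

\subsection{Other related work}
\textbf{Continuous MRFs.} Guarantees for regularized likelihood and score matching, such as \cite{YRAL15,LDS16} and the recent \cite{FFLW26,LYZ26}, assume incoherence or curvature bounds on the unknown distribution. Their constants can hide further dependence on $d$. Shah et al.\ (2023) \cite{SSW23} obtained the rate $\alpha^{-2}\log p$ with an exponential loss related to that of \cite{SSW21}, without determining the dependence on $d$. Ren et al.\ (2021) \cite{RMVL21} studied screening on unbounded domains numerically. Pabbaraju et al.\ (2023) \cite{PRSLMR23} gave asymptotic bounds for score matching in polynomial families.

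The closest later work is Smedira et al.\ (2026) \cite{SJMVL26}. They treat polynomial energies with unbounded support and higher-order interactions, which we do not. Their bound is already polynomial in the $\ell_1$ norm of the local parameters. It is proved by restricting to a small box on which the density is nearly constant, an idea that we also use. Their sample size is polynomial in $p$, scales as $\alpha^{-4}$, and has an exponent quadratic in the degree of the polynomial.

\medskip\noindent
\textbf{Origins of the techniques.} Score matching and its boundary-weighted form are due to Hyv\"arinen \cite{H05,H07}; see also \cite{YDS19}. The Hessian of the log-density is used for graph learning in \cite{BMMZ21}, and is estimated through the second-order Stein identity in \cite{R22}. Our edge statistic is a non-Gaussian relative of the bias-corrected residual product of Liu (2013) \cite{L13}, and is Neyman orthogonal in the sense of \cite{C18}. Yu et al.\ (2020) \cite{YGK20} debias score matching under assumptions on the population Hessian. We also use the slow-rate analysis of the Lasso \cite{Ch13} and minimum distance estimation in the manner of Yatracos (1985) \cite{Y85}. Hiding a weak edge in a strongly coupled cluster is the idea behind the lower bound of \cite{SW12}.

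\subsection{Useful notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the operator norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The average over the $n$ samples is $\En$, the expectation given $X_{-i}$ is $\E_i$, and $\partial_i=\partial/\partial x_i$. The letters $c,C$ denote positive constants that depend only on the basis and may change from line to line. The symbol $\asymp$ means equality up to such constants.

\section{Problem Formulation}
\textbf{Pairwise MRF.} Fix a known basis $\phi:[-1,1]\to\R^k$. The vector $X\in[-1,1]^p$, with $p\ge2$, has density
\begin{equation}\label{eq:model}
f(x)\propto\exp\Big(\sum_{i}\theta_i^{*\top}\phi(x_i)+\sum_{i<j}\phi(x_i)^\top\Theta^*_{ij}\phi(x_j)\Big).
\end{equation}
This is the model of \cite{SSW21}, with a common interval for all variables. Put $\Theta^*_{ji}=\Theta_{ij}^{*\top}$ and let $\theta^*$ collect all parameters. The graph $G$ joins $i$ and $j$ when $\Theta^*_{ij}\ne0$.

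The class $\cM$ consists of the models in which $G$ has maximum degree at most $d\ge1$ and every nonzero entry of $\theta^*$ has absolute value in $[\tmin,\tmax]$. These bounds are known, and we take $\tmin\le1\le\tmax$. Given $n$ independent samples, we want to solve the following problems with probability at least $1-\delta$ for every model in $\cM$.

\begin{problem}[Structure Recovery]\label{p1} Output $G$.\end{problem}
\begin{problem}[Parameter Recovery]\label{p2} Given $\alpha\in(0,1]$, output $\hat\theta$ with $\|\hat\theta-\theta^*\|_\infty\le\alpha$.\end{problem}

\noindent\textbf{The Basis.} Our only further assumption is the following.

\begin{condition}[Type $m$]\label{cond}
The basis is $m+1$ times continuously differentiable, and the vectors $\phi'(x),\dots,\phi^{(m)}(x)$ span $\R^k$ for every $x\in[-1,1]$.
\end{condition}

We call $\phi$ \emph{periodic} if it extends to a $C^{m+1}$ function of period $2$. The \emph{polynomial basis} of degree $K$ is $(x^t)_{t=1}^K$, and has type $K$. The \emph{harmonic basis} of degree $K$ is $(\cos\pi tx,\sin\pi tx)_{t=1}^K$; it is periodic and has type $2K$. See Section \ref{sec:examples}.

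\medskip\noindent\textbf{Additional Notations.} Define
\[
\gamma=\tmax(k+k^2d),\qquad L=\log\frac{p\gamma}{\delta},\qquad
h=\begin{cases}\gamma^{-1/2}&\phi\text{ periodic},\\ \gamma^{-1}&\text{otherwise},\end{cases}
\qquad \Gamma=h^{-4m}.
\]
Thus $\Gamma=\gamma^{4K}$ for both bases of degree $K$. We often use that
\begin{equation}\label{eq:scales}
d\le\gamma\qquad\text{and}\qquad 1\le h^{-1}\le\gamma\le h^{-2}.
\end{equation}
Let $\vartheta_i^*=(\theta_i^*;\ \Theta_{ij}^*,\,j\ne i)$ and $\Psi_i(x)=(\phi'(x_i);\ \phi'(x_i)\phi(x_j)^\top,\,j\neq i)$, both viewed as vectors. Then $\|\vartheta^*_i\|_1\le\gamma$, and the score at node $i$ is $s_i=\partial_i\log f=\vartheta_i^{*\top}\Psi_i$. For $U\in\R^{k\times k}$ put $P_U(x,y)=\phi'(x)^\top U\phi'(y)$. For $i\ne j$ we have $\partial_js_i=\partial_is_j=P_{\Theta^*_{ij}}(x_i,x_j)$.

\section{Algorithm}\label{sec:alg}
The algorithm fits a rough pilot for each score, combines pairs of pilots to estimate the edges, and refits each node on its estimated neighborhood. It uses three constants that depend only on $\phi$: $r_0$ and $C_0$ from Lemma \ref{lem:local}, and $c_0$ from Proposition \ref{prop:signal}.

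\medskip\noindent\textbf{The Grid.} Cut $[-1,1]$ into $\lceil2/(r_0h)\rceil$ equal \emph{blocks}. Their length $r$ lies in $[r_0h/2,r_0h]$. Cut each block into $B=\lceil4C_0\rceil$ equal \emph{cells} of length $\ell=r/B$. Define
\[
\chi(x)=\sin^2\big(\pi(x+1)/\ell\big),\qquad \chi_i=\chi(x_i).
\]
The weight $\chi$ vanishes at the ends of every cell, has average $1/2$ on it, and satisfies $|\chi'|\le C/h$.

\medskip\noindent\textbf{Pilot Scores.} The weighted score matching loss at node $i$ is the convex quadratic
\[
\cL_i(\vartheta)=\En\Big[\tfrac12\chi_i(\vartheta^\top\Psi_i)^2+\vartheta^\top\partial_i(\chi_i\Psi_i)\Big].
\]
The \emph{convex pilot} $\tilde\vartheta_i$ minimizes $\cL_i$ over $\{\|\vartheta\|_1\le\gamma\}$ up to an additive error $\gamma/\sqrt n$. For periodic bases we also consider the \emph{sparse pilot}. It minimizes $\cL_i$ over the finite set $\cQ$ of vectors in this ball that have entries in $n^{-1}\mathbb Z$ and at most $d$ nonzero edge matrices. In either case put $\tilde s_i=\tilde\vartheta_i^\top\Psi_i$ and $\tilde R_i=\chi'(x_i)+\chi_i\tilde s_i$.

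\medskip\noindent\textbf{Learning Edge Parameters.} Let $\rho=r^{2m-2}/(2C_0^2\sqrt k)$.

\begin{definition}[Sign table]
Let $\|U\|_F=1$. A sign table for $U$ is a function $\sigma:[-1,1]^2\to\{-1,0,1\}$ that is constant on each product of two cells, satisfies $\sigma P_U\ge0$, and is nonzero on each such product throughout which $|P_U|\ge\rho$. Cell boundaries are ignored.
\end{definition}

To compute a sign table, evaluate $P_U$ on a mesh of width $c\rho$ in each product of cells. Put $\sigma=\pm1$ there if $\pm P_U\ge\rho/2$ at all mesh points, and $\sigma=0$ otherwise. Let $\Sigma$ contain one sign table for each $U$ in a $c_0\rho$-net of the unit sphere. We may take $|\Sigma|\le(C/\rho)^{k^2}$, which is polynomial in $\gamma$. The set $\Sigma$ does not depend on the data.

For $i<j$, with $\sigma$ and $P_\Theta$ evaluated at $(X_i,X_j)$, compute
\begin{align}
T_{ij}(\sigma)&=\En\Big[\sigma\,\big(\tilde R_i\tilde R_j+\chi_i\chi_j(\partial_j\tilde s_i+\partial_i\tilde s_j)\big)\Big],\label{eq:T}\\
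\hat\Theta_{ij}&\in\argmin_{\Theta\in\R^{k\times k}}\ \max_{\sigma\in\Sigma}\big|T_{ij}(\sigma)-\En[\sigma\chi_i\chi_jP_\Theta]\big|.\label{eq:edge}
\end{align}
This is a linear program in $k^2+1$ variables. The graph $\hat G$ joins $i$ and $j$ when $\|\hat\Theta_{ij}\|_\infty>\tmin/2$.

\medskip\noindent\textbf{Learning Node Parameters.} For each $i$, minimize $\cL_i$ over all vectors whose edge matrices vanish outside the neighborhood of $i$ in $\hat G$. This amounts to solving a linear system; return zero if it is singular. Form $\hat\theta$ by taking $\theta_i$, and $\Theta_{ij}$ for $j>i$, from the fit at node $i$. All steps use the same samples.

\section{Analysis and Main results}

\subsection{Finite Sample Guarantees}
Define
\[
\Gamma_0=\begin{cases}
\gamma^{4m}=\Gamma&\text{for a non-periodic basis with the convex pilot},\\
\gamma^{2m}=\Gamma&\text{for a periodic basis with the sparse pilot},\\
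\gamma^{2m+1}=\gamma\Gamma&\text{for a periodic basis with the convex pilot}.
\end{cases}
\]
Below, $C_1$ is a sufficiently large constant that depends only on the basis. The first result is proved in Appendix \ref{app:structure}.

\begin{theorem}\label{thm:structure}
Assume Condition \ref{cond}, and let $\alpha\in(0,1]$ and $\delta\in(0,1)$. If
\[
n\ge C_1\,\Gamma_0\,\alpha^{-2}\log(p\gamma/\delta),
\]
then $\max_{i<j}\|\hat\Theta_{ij}-\Theta^*_{ij}\|_F\le\alpha$ with probability at least $1-\delta$. For $\alpha=\tmin/3$, this event implies $\hat G=G$. With the convex pilot, the algorithm uses $p^2\,\mathrm{poly}(n,\gamma)$ operations.
\end{theorem}

Here we count arithmetic operations and evaluations of $\phi$, $\chi$ and their derivatives. The degree of the polynomial depends on the basis. The second result is proved in Appendix \ref{app:parameter}.

\begin{theorem}\label{thm:parameter}
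Assume Condition \ref{cond}, and let $\alpha\in(0,1]$ and $\delta\in(0,1)$. If
\[
n\ge C_1\max\big\{\Gamma_0\,\tmin^{-2},\ d\,\Gamma\,\alpha^{-2}\big\}\log(p\gamma/\delta),
\]
then $\|\hat\theta-\theta^*\|_\infty\le\alpha$ with probability at least $1-\delta$. With the convex pilot, the algorithm uses $p^2\,\mathrm{poly}(n,\gamma)$ operations.
\end{theorem}

\subsection{Lower Bounds}
The next result applies to all estimators, whatever their running time. It is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\phi$ be the polynomial or harmonic basis of degree $K$. There are $c_1,d_1>0$, depending only on $K$, such that the following hold when $d\ge d_1$, $p\ge2d$, $\tmin\le c_1$, $\alpha\le c_1$ and $\delta\le1/2$.
\begin{enumerate}
\item[(a)] Solving Problem \ref{p1} requires $n\ge c_1\gamma^{4K}\tmin^{-2}\log(p/\delta)$.
\item[(b)] Solving Problem \ref{p2} requires $n\ge c_1d\,\gamma^{4K}\alpha^{-2}\log(p/\delta)$, even if $G$ is known.
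\end{enumerate}
\end{theorem}

If $d,\tmax\le p$, then $L\asymp\log(p/\delta)$. The three theorems therefore give the following.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:lower}, suppose also that $\tmax\le p$ and $\alpha\le\tmin$. Up to factors depending only on $K$, the minimax sample complexities of Problems \ref{p1} and \ref{p2} are, respectively,
\[
\frac{(\tmax d)^{4K}}{\tmin^2}\log\frac p\delta
\qquad\text{and}\qquad
\frac{d\,(\tmax d)^{4K}}{\alpha^2}\log\frac p\delta .
\]
For the polynomial basis, the convex pilot attains both. For the harmonic basis, the sparse pilot attains both, and the convex pilot attains the second when $\alpha\le\tmin/\sqrt{\tmax}$.
\end{corollary}

The rank requirement in Condition \ref{cond} cannot simply be dropped. The following is also proved in Appendix \ref{app:lower}.

\begin{proposition}\label{prop:exp}
Let $\phi(x)=(x,\varphi(x))$, where $\varphi$ is a nonzero $C^\infty$ function with values in $[0,1]$ and support in $[-1,0]$. For $d,p,\tmin,\delta$ as in Theorem \ref{thm:lower} with $K=1$, solving Problem \ref{p1} requires $n\ge c\,e^{c\gamma}\tmin^{-2}\log(p/\delta)$.
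\end{proposition}

\subsection{Examples}\label{sec:examples}
A. \emph{Polynomial statistics.} The matrix $(\phi'(x),\dots,\phi^{(K)}(x))$ is triangular with nonzero diagonal, so the type is $K$. The case $K=1$ is the continuous Ising model. For fixed $\tmax$, its structure takes $\Theta(d^4\tmin^{-2}\log p)$ samples and its parameters take $\Theta(d^5\alpha^{-2}\log p)$.

\smallskip\noindent
B. \emph{Harmonic statistics.} For $a\ne0$, the function $u=a^\top\phi'$ is a nonzero solution of the equation $\prod_{t=1}^K(\partial^2+\pi^2t^2)u=0$, of order $2K$. Hence $u,\dots,u^{(2K-1)}$ have no common zero, and the type is $2K$. The case $K=1$ contains the XY model.

\smallskip\noindent
C. \emph{Analytic statistics.} Let $\phi$ be analytic near $[-1,1]$, and suppose that the family is minimal, so that $a^\top\phi$ is nonconstant for $a\ne0$. At each point, finitely many derivatives of positive order then span $\R^k$. The same derivatives span at nearby points. By compactness, Condition \ref{cond} holds for some $m$.

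\section{Conclusion}
For analytic statistics, continuous pairwise MRFs can be learned from polynomially many samples in the degree. For polynomial and harmonic statistics of degree $K$, the exponent is exactly $4K$ for the structure and $4K+1$ for the parameters. We leave open whether a polynomial-time method attains the exponent $4K$ for harmonic structure recovery. We also do not identify the best exponent for other analytic bases. Our upper bounds do not cover bases that violate Condition \ref{cond}; for these, the results of \cite{SSW21} apply when their entropy condition holds.

\appendix

\section{Conditional density}\label{app:density}
This section describes the basis and the conditional densities at scale $h$. Condition \ref{cond} is assumed in Appendices \ref{app:density}--\ref{app:parameter}. The constants $c,C$ never depend on $C_1$, which is chosen last.

\subsection{The basis on short intervals}
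\begin{lemma}\label{lem:local}
There are $r_0\in(0,1]$ and $C_0\ge1$ with the following property. Let $u=a^\top\phi'$, let $J\subseteq[-1,1]$ be a closed interval of length $t\in(0,r_0]$, and let $M=\max_J|u|$. Then
\[
\text{(i) } M\ge t^{m-1}|a|/C_0,\qquad\text{(ii) } t^j\max_J|u^{(j)}|\le C_0M\quad\text{for }0\le j\le m.
\]
\end{lemma}
\begin{proof}
Let $x$ be the left end of $J$. Put $b=\max_{j<m}t^j|u^{(j)}(x)|$ and $Q(y)=\sum_{j<m}u^{(j)}(x)(ty)^j/j!$. Condition \ref{cond} and compactness give
\begin{equation}\label{eq:jet}
\max_{0\le j<m}|u^{(j)}(x')|\ge c|a|\qquad\text{for all }x'\in[-1,1],
\end{equation}
so $b\ge ct^{m-1}|a|$. Since $|u^{(m)}|\le C|a|$, Taylor's theorem gives, for $y\in[0,1]$ and $0\le j\le m$,
\[
|t^ju^{(j)}(x+ty)-Q^{(j)}(y)|\le Ct^m|a|\le Ctb.
\]
All norms on the polynomials of degree less than $m$ are equivalent. Hence $\max_{[0,1]}|Q|\ge cb$ and $\max_{[0,1]}|Q^{(j)}|\le Cb$. For small $r_0$ we obtain $M\ge cb/2$ and $t^j\max_J|u^{(j)}|\le Cb$. Both claims follow.
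\end{proof}

\subsection{Integration by parts}
Since $\|\vartheta_i^*\|_1\le\gamma$, we have pointwise
\begin{equation}\label{eq:score}
|s_i|\le C\gamma,\qquad\sum_{j=1}^p|\partial_js_i|\le C\gamma\le Ch^{-2}.
\end{equation}
Define $\cA_ig=\partial_ig+gs_i=\partial_i(gf)/f$. If $g$ is Lipschitz in $x_i$ and vanishes at $x_i=\pm1$, then
\begin{equation}\label{eq:stein}
\E_i[\cA_ig]=0.
\end{equation}
This covers $g=\chi_ig_0$ whenever $g_0$ is Lipschitz in $x_i$ on each cell separately. For a periodic basis, \eqref{eq:stein} also holds when $g$ merely takes equal values at $x_i=\pm1$.

\begin{lemma}\label{lem:score}
Let $q\ge0$ be a $C^1$ function of $x_i$ with $|q'|\le Cq/h$, and with $q(-1)=q(1)$ if $\phi$ is periodic. Then $\E_i[s_i^2q]\le Ch^{-2}\E_i[q]$. Moreover, $\E_i[s_i^4]\le Ch^{-4}$.
\end{lemma}
\begin{proof}
In the non-periodic case $|s_i|\le C/h$, which gives both claims. In the periodic case, \eqref{eq:stein} with $g=s_iq$ gives
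\[
\E_i[s_i^2q]=-\E_i[q\,\partial_is_i+s_iq']\le Ch^{-2}\E_i[q]+Ch^{-1}\sqrt{\E_i[s_i^2q]\,\E_i[q]}.
\]
Solving this quadratic inequality proves the first claim. Taking $g=s_i^3$ gives $\E_i[s_i^4]=-3\E_i[s_i^2\partial_is_i]\le Ch^{-2}\E_i[s_i^2]$. Now use the first claim with $q=1$.
\end{proof}

\subsection{Bounds on conditional moments}
\begin{lemma}\label{lem:site}
Let $u=a^\top\phi'(x_i)$, where $a$ may depend on $x_{-i}$. Then
\[
\text{(i) }\E_i[\chi_iu^2]\ge ch^{2m-2}|a|^2,\qquad
\text{(ii) }\E_i\big[(\cA_i(\chi_iu))^2\big]\le Ch^{-2}\E_i[\chi_iu^2].
\]
\end{lemma}
\begin{proof}
Fix $x_{-i}$ and put $q=\sum_{j<m}h^{2j}(u^{(j)})^2$. By \eqref{eq:jet}, $q\ge ch^{2m-2}|a|^2$. Together with $|u^{(m)}|\le C|a|$, this gives $h^j|u^{(j)}|\le C\sqrt q$ for all $j\le m$. Therefore
\[
|q'|\le Cq/h\qquad\text{and}\qquad(\cA_i(\chi_iu))^2\le C(h^{-2}+s_i^2)q.
\]
By Lemma \ref{lem:score}, both claims follow once we show that $\E_i[\chi_iu^2]\ge c\,\E_i[q]$.

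Lemma \ref{lem:score} and Markov's inequality give a constant $A$ with $\E_i[q\mathbf 1\{|s_i|>A/h\}]\le\E_i[q]/2$. Call a block \emph{flat} if it contains a point where $|s_i|\le A/h$. The flat blocks carry at least half of $\E_i[q]$. By \eqref{eq:score}, $|s_i|\le C/h$ throughout a flat block. The conditional density thus varies there by at most a constant factor.

Let $J$ be a block and $M=\max_J|u|$. Lemma \ref{lem:local}(ii) gives $q\le CM^2$ on $J$. It also gives $|u|\ge M(1-C_0/B)\ge M/2$ on a cell that contains a maximizer. Hence $\int_J\chi u^2\ge M^2\ell/8\ge c\int_Jq$. If $J$ is flat, this implies $\E_i[\chi_iu^2\mathbf 1_J]\ge c\,\E_i[q\mathbf 1_J]$. Summing over the flat blocks finishes the proof.
\end{proof}

The next lemma is a Cram\'er--Rao type bound. Its constant does not depend on the number of variables involved.

\begin{lemma}\label{lem:additive}
Let $S$ be a set of nodes and $F=a_0+\sum_{j\in S}a_j^\top\phi(x_j)$, with coefficients that may depend on $x_{S^c}$. Then
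\[
\sum_{j\in S}\E\big[\chi_j(\partial_jF)^2\mid X_{S^c}\big]\le Ch^{-2}\,\E[F^2\mid X_{S^c}].
\]
\end{lemma}
\begin{proof}
All expectations are conditional on $X_{S^c}$. Let $I$ be the left side. Put $g_j=\chi_j\partial_jF$, a function of $x_j$ alone, and $W=\sum_{j\in S}\cA_jg_j$. Applying \eqref{eq:stein} to $g_jF$ gives $\E[FW]=-I$. For $l\ne j$, applying it to $g_j\cA_lg_l$ gives $\E[\cA_jg_j\,\cA_lg_l]=-\E[g_jg_l\,\partial_js_l]$. Thus
\[
\E[W^2]\stackrel{(a)}{\le}Ch^{-2}I+\sum_{j\ne l}\E\Big[\tfrac12(g_j^2+g_l^2)|\partial_js_l|\Big]\stackrel{(b)}{\le}Ch^{-2}I,
\]
where $(a)$ uses Lemma \ref{lem:site}(ii), and $(b)$ uses $\partial_js_l=\partial_ls_j$, \eqref{eq:score} and $\chi^2\le\chi$. By Cauchy--Schwarz, $I^2\le Ch^{-2}I\,\E[F^2]$.
\end{proof}

\section{Supporting propositions for Theorem \ref{thm:structure}}
We bound the signal in \eqref{eq:edge} from below and the noise from above. For a pair $i<j$ and a table $\sigma$, write $H_\sigma=\sigma(x_i,x_j)\chi_i\chi_j$. Put $\epsilon=\sqrt{L/n}$.

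\subsection{Lower bound on the signal}
\begin{proposition}\label{prop:signal}
If $c_0$ is a small enough constant, then for all $i<j$ and $\Theta\in\R^{k\times k}$,
\[
\max_{\sigma\in\Sigma}\E[H_\sigma P_\Theta]\ge ch^{2m-2}\|\Theta\|_F.
\]
\end{proposition}
\begin{proof}
Let $\|U\|_F=1$ and let $\sigma$ be a sign table for $U$. Fix blocks $J,J'$ and put $M=\max_{J\times J'}|P_U|$. Some column of $U$ has norm at least $k^{-1/2}$. Applying Lemma \ref{lem:local}(i) to this column gives $x\in J$ with $|U^\top\phi'(x)|\ge r^{m-1}/(C_0\sqrt k)$. A second application, on $J'$, gives $M\ge2\rho$.

By Lemma \ref{lem:local}(ii), both partial derivatives of $P_U$ are at most $C_0M/r$ in absolute value on $J\times J'$. On a product of cells that contains a maximizer, we therefore have $|P_U|\ge M(1-2C_0/B)\ge\rho$. Since $H_\sigma P_U\ge0$ everywhere,
\begin{equation}\label{eq:square}
\int_{J\times J'}H_\sigma P_U\ge\rho\,(\ell/2)^2=\frac{\rho\,r^2}{4B^2}.
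\end{equation}

By Lemma \ref{lem:score} there is a constant $A$ with $\Prob(|s_i|+|s_j|\le A/h)\ge1/2$. Given the other $p-2$ variables, call $J\times J'$ flat if it contains a point where $|s_i|+|s_j|\le A/h$. Then $(X_i,X_j)$ lies in a flat square with probability at least $1/2$. By \eqref{eq:score}, the conditional density of $(X_i,X_j)$ varies by at most a constant factor on a flat square. By \eqref{eq:square}, such a square contributes at least $c\rho$ times its conditional probability to the conditional mean of $H_\sigma P_U$. Hence $\E[H_\sigma P_U]\ge c'\rho$, where $c'$ does not depend on $c_0$.

Finally, let $\|\Theta\|_F=1$ and take $U$ in the net with $\|\Theta-U\|_F\le c_0\rho$. Then $\E[H_\sigma P_\Theta]\ge(c'-Cc_0)\rho\ge c'\rho/2$ for small $c_0$. Since $\rho\asymp h^{2m-2}$, homogeneity completes the proof.
\end{proof}

\subsection{Upper bound on the noise}
We use Bernstein's inequality in the following form. If $\E Y=0$, $|Y|\le b$ and $\E Y^2\le v$, then with probability at least $1-2e^{-t}$,
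\begin{equation}\label{eq:bern}
|\En Y|\le\sqrt{2vt/n}+2bt/(3n).
\end{equation}
Define $\xi_i=\cA_i(\chi_i\Psi_i)$, which has mean zero by \eqref{eq:stein}. Put $\cE_i(\Delta)=\E[\chi_i(\Delta^\top\Psi_i)^2]$, and let $\hat\cE_i(\Delta)$ be its empirical version. Expanding the square gives
\begin{equation}\label{eq:loss}
\cL_i(\vartheta_i^*+\Delta)-\cL_i(\vartheta_i^*)=\tfrac12\hat\cE_i(\Delta)+\Delta^\top\En\xi_i.
\end{equation}

\begin{proposition}\label{prop:noise}
Suppose $\epsilon\le1/\gamma$. Define
\[
\eta=\max_{i<j,\ \sigma\in\Sigma}\big|T_{ij}(\sigma)-\En[H_\sigma P_{\Theta^*_{ij}}]\big|,\qquad\tau=\gamma^2d\,(L+\log n)/n.
\]
With probability at least $1-\delta/2$, we have $\eta\le C\gamma h^{-1}\epsilon$ for the convex pilot, and $\eta\le C(h^{-2}\epsilon+\tau)$ for the sparse pilot.
\end{proposition}
\begin{proof}
\textbf{Decomposition.} Put $R_i=\chi'(x_i)+\chi_is_i$. For a given pair and table, define
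\begin{align*}
\zeta_0&=\cA_i\cA_jH_\sigma=\sigma R_iR_j+H_\sigma P_{\Theta^*_{ij}},\\
\zeta_{ij}&=\cA_j(H_\sigma\Psi_i)=\sigma\chi_iR_j\Psi_i+H_\sigma\partial_j\Psi_i,
\end{align*}
and likewise $\zeta_{ji}=\cA_i(H_\sigma\Psi_j)$. All three have mean zero by \eqref{eq:stein}. Let $\Delta_i=\tilde\vartheta_i-\vartheta_i^*$. Then $\tilde R_i=R_i+\chi_i\Delta_i^\top\Psi_i$ and $\partial_j\tilde s_i=P_{\Theta^*_{ij}}+\Delta_i^\top\partial_j\Psi_i$. Substitution in \eqref{eq:T} gives the identity
\begin{equation}\label{eq:decomp}
T_{ij}(\sigma)-\En[H_\sigma P_{\Theta^*_{ij}}]=\En\zeta_0+\Delta_i^\top\En\zeta_{ij}+\Delta_j^\top\En\zeta_{ji}+\En\big[H_\sigma(\Delta_i^\top\Psi_i)(\Delta_j^\top\Psi_j)\big].
\end{equation}
Since $|H_\sigma|\le\sqrt{\chi_i\chi_j}$, the last term is at most $(\hat\cE_i(\Delta_i)\hat\cE_j(\Delta_j))^{1/2}$ in absolute value.

\smallskip\noindent
\textbf{Concentration.} By \eqref{eq:scales}, \eqref{eq:score} and Lemma \ref{lem:score}, $|R_i|\le C\gamma$ and $\E R_i^4\le Ch^{-4}$. Hence $|\zeta_0|\le C\gamma^2$ and $\E\zeta_0^2\le Ch^{-4}$. Each coordinate of $\zeta_{ij}$, and of $\xi_i=R_i\Psi_i+\chi_i\partial_i\Psi_i$, is bounded by $C\gamma$ and has second moment at most $Ch^{-2}$. There are at most $Cp^3|\Sigma|$ of these variables, so we may take $t=CL$ in \eqref{eq:bern}. Using $\gamma\epsilon\le1$, we get with probability at least $1-\delta/4$, for all ordered pairs and all tables,
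\begin{equation}\label{eq:conc}
|\En\zeta_0|\le Ch^{-2}\epsilon,\qquad\|\En\zeta_{ij}\|_\infty+\|\En\xi_i\|_\infty\le Ch^{-1}\epsilon.
\end{equation}

\smallskip\noindent
\textbf{Convex pilot.} Here $\|\Delta_i\|_1\le2\gamma$, and $\vartheta_i^*$ is feasible. By \eqref{eq:loss} and \eqref{eq:conc},
\[
\tfrac12\hat\cE_i(\Delta_i)\le2\gamma\|\En\xi_i\|_\infty+\gamma/\sqrt n\le C\gamma h^{-1}\epsilon.
\]
By \eqref{eq:conc} and $h^{-1}\le\gamma$, the first three terms of \eqref{eq:decomp} obey the same bound.

\smallskip\noindent
\textbf{Sparse pilot.} Fix $\Delta\in\cQ-\vartheta_i^*$ and put $F=\Delta^\top\Psi_i$, so that $|F|\le C\gamma$. Consider the centered variables
\[
\chi_iF^2-\cE_i(\Delta),\qquad\Delta^\top\xi_i,\qquad\Delta^\top\zeta_{ij}.
\]
Each is bounded by $C\gamma^2$ and has variance at most $C\gamma^2\cE_i(\Delta)$. For the first, the variance bound follows from $|F|\le C\gamma$. For the second it follows from Lemma \ref{lem:site}(ii). For the third, we have $(\Delta^\top\zeta_{ij})^2\le C\gamma^2\chi_iF^2+2\chi_i\chi_j(\partial_jF)^2$. Lemma \ref{lem:additive} with $S=\{j\}$, multiplied by $\chi_i$, bounds the mean of the last term by $Ch^{-2}\cE_i(\Delta)$.

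Since $|\cQ|\le p^d(2\gamma n+1)^{k+k^2d}$, we take $t=Cd(L+\log n)$ in \eqref{eq:bern}. With probability at least $1-\delta/4$, for all $i,j,\sigma,\Delta$, the empirical mean of each of the three variables is in absolute value at most
\[
C\sqrt{\cE_i(\Delta)\tau}+C\tau\le\cE_i(\Delta)/8+C\tau.
\]
On this event, \eqref{eq:loss} lies between $\cE_i(\Delta)/4-C\tau$ and $\cE_i(\Delta)+C\tau$. Rounding $\vartheta_i^*$ towards zero gives a point of $\cQ$ with $\|\Delta\|_1\le\gamma/n$, and hence with $\cE_i(\Delta)\le C\tau$. Comparing the minimizer with this point shows that $\cE_i(\Delta_i)\le C\tau$. It follows that $\hat\cE_i(\Delta_i)\le C\tau$ and $|\Delta_i^\top\En\zeta_{ij}|\le C\tau$. Now use \eqref{eq:decomp} and \eqref{eq:conc}.
\end{proof}

\section{Proof of Theorem \ref{thm:structure}}\label{app:structure}
\begin{proof}
\textbf{Accuracy.} In all three cases $\epsilon\le h^{2m}\alpha/\sqrt{C_1}\le1/\gamma$, so Proposition \ref{prop:noise} applies. The entries of $H_\sigma\phi'(X_i)\phi'(X_j)^\top$ are bounded by $C$. By \eqref{eq:bern}, with probability at least $1-\delta/2$ we have $|(\En-\E)[H_\sigma P_\Theta]|\le C\epsilon\|\Theta\|_F$ for all $i,j,\sigma,\Theta$. For large $C_1$, Proposition \ref{prop:signal} then gives
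\[
\max_{\sigma\in\Sigma}\En[H_\sigma P_\Theta]\ge ch^{2m-2}\|\Theta\|_F\qquad\text{for all }\Theta.
\]
The objective in \eqref{eq:edge} is at most $\eta$ at $\Theta^*_{ij}$, and hence also at $\hat\Theta_{ij}$. For $\Theta=\hat\Theta_{ij}-\Theta^*_{ij}$, the left side above is therefore at most $2\eta$. So
\begin{equation}\label{eq:final}
\|\hat\Theta_{ij}-\Theta^*_{ij}\|_F\le Ch^{2-2m}\eta.
\end{equation}

For the convex pilot, the right side is at most $C\gamma h^{1-2m}\epsilon=C\sqrt{\Gamma_0}\,\epsilon\le C\alpha/\sqrt{C_1}$.

For the sparse pilot the basis is periodic. Then $m\ge2$, since $m=1$ would force $k=1$ and $\phi'\ne0$ everywhere, contradicting Rolle's theorem. Using $d\le\gamma$ and $m+2\le2m$, the right side of \eqref{eq:final} is at most
\[
C\big(h^{-2m}\epsilon+\gamma^{m-1}\tau\big)\le C\alpha/\sqrt{C_1}+C\,\Gamma\,(L+\log n)/n.
\]
The last term decreases in $n$. At $n=C_1\Gamma\alpha^{-2}L$ we have $\log n\le C(1+\log C_1)L/\alpha$, so this term is at most $C\alpha(1+\log C_1)/C_1$.

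In each case the error is at most $\alpha$ for large $C_1$. When $\alpha=\tmin/3$, the quantity $\|\hat\Theta_{ij}\|_\infty$ is at most $\tmin/3$ for a non-edge and at least $2\tmin/3$ for an edge. Thus $\hat G=G$.

\smallskip\noindent
\textbf{Computation.} After $t$ steps, the Frank--Wolfe method has error at most $2C_f/(t+2)$ \cite[Theorem 1]{J13}. For our quadratic loss, the curvature constant is $C_f=\max_{\|\Delta\|_1\le2\gamma}\hat\cE_i(\Delta)\le C\gamma^2$. Each of the $p$ convex pilots thus takes $O(\gamma\sqrt n)$ steps of cost $O(np)$. Building $\Sigma$ takes $\mathrm{poly}(\gamma)$ operations. Once the values of the $\tilde R_i$ are stored, each program \eqref{eq:edge} is set up in $O(n|\Sigma|)$ operations. It has fixed dimension, so it is solved in time linear in its $2|\Sigma|$ constraints \cite{M84}.
\end{proof}

\section{Proof of Theorem \ref{thm:parameter}}\label{app:parameter}
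\begin{proof}
By Theorem \ref{thm:structure}, $\hat G=G$ with probability at least $1-\delta/2$, after enlarging $C_1$. By a union bound, it suffices to show that each refit on the true neighborhood has error at most $\alpha$ with probability at least $1-\delta/(2p)$. Fix $i$, let $S$ be its neighborhood in $G$, and restrict all vectors to the corresponding $D\le k+k^2d$ coordinates. Put $\bM=\E[\chi_i\Psi_i\Psi_i^\top]$.

\smallskip\noindent
\textbf{Curvature.} Write $\Delta^\top\Psi_i=\sum_{t=1}^k\phi_t'(x_i)F_t$, where $F_t=a_{t0}+\sum_{j\in S}a_{tj}^\top\phi(x_j)$. Lemma \ref{lem:site}(i) gives $\Delta^\top\bM\Delta\ge ch^{2m-2}\sum_t\E F_t^2$. Lemmas \ref{lem:additive} and \ref{lem:site}(i) give $\E F_t^2\ge ch^{2m}\sum_{j\in S}|a_{tj}|^2$. Also $|a_{t0}|\le(\E F_t^2)^{1/2}+C\sum_{j\in S}|a_{tj}|$. By Cauchy--Schwarz,
\[
\|\Delta\|_1^2\le\Lambda\,\Delta^\top\bM\Delta,\qquad\text{where }\Lambda=Cdh^{2-4m}.
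\]
So $\bM$ is invertible, and by duality
\begin{equation}\label{eq:lev}
|\bM^{-1/2}v|\le\sqrt\Lambda\,\|v\|_\infty\qquad\text{for all }v\in\R^D.
\end{equation}
Put $\omega=\sqrt\Lambda\,\epsilon$. The assumption on $n$ gives $\omega\le Ch\alpha/\sqrt{C_1}\le h$.

\smallskip\noindent
\textbf{Concentration.} We use the following consequence of the matrix Chernoff bound \cite[Theorem 1.1]{T12}. If $Y$ is a positive semidefinite $D\times D$ random matrix with $\E Y=I$ and $\|Y\|\le b$, then $\Prob(\|\En Y-I\|\ge t)\le2De^{-nt^2/(3b)}$ for $0<t\le1$. Take $Y=\chi_i\bM^{-1/2}\Psi_i\Psi_i^\top\bM^{-1/2}$, for which $b=C\Lambda$ by \eqref{eq:lev}. With probability at least $1-\delta/(4p)$, the matrix $Z=\En Y-I$ satisfies $\|Z\|\le C\omega\le1/2$.

Let $y=\bM^{-1/2}\En\xi_i$ and fix a unit vector $v$. The centered variable $v^\top\bM^{-1/2}\xi_i$ has variance at most $Ch^{-2}$ by Lemma \ref{lem:site}(ii), and is bounded by $C\gamma\sqrt\Lambda$ by \eqref{eq:lev}. By \eqref{eq:bern} and $\gamma\omega\le\gamma h\le h^{-1}$, with probability at least $1-\delta/(8pD)$,
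\[
|v^\top y|\le C(h^{-1}\epsilon+\gamma\omega\epsilon)\le Ch^{-1}\epsilon.
\]
Apply this to the $D$ coordinate vectors $e_l$ and to the $D$ unit vectors along $\bM^{-1/2}e_l$. With probability at least $1-\delta/(4p)$ we get $|y|\le C\sqrt d\,h^{-1}\epsilon$, and $|e_l^\top\bM^{-1/2}y|\le C\omega/h$ for every $l$.

\smallskip\noindent
\textbf{Conclusion.} By \eqref{eq:loss}, the error of the refit is $\Delta=-\bM^{-1/2}(I+Z)^{-1}y$. Therefore
\[
|e_l^\top\Delta|\stackrel{(a)}{\le}|e_l^\top\bM^{-1/2}y|+2\sqrt\Lambda\,\|Z\|\,|y|\le\frac{C\omega}{h}\big(1+\omega\sqrt d\big)\stackrel{(b)}{\le}\frac{C\alpha}{\sqrt{C_1}}\le\alpha,
\]
where $(a)$ uses \eqref{eq:lev} and $\|(I+Z)^{-1}-I\|\le2\|Z\|$, and $(b)$ uses $\omega\sqrt d\le h\sqrt d\le1$. Each refit takes $O(nd^2+d^3)$ operations.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:exp}}\label{app:lower}
We build a model in which the variables concentrate near one point, and perturb it by functions that vanish to high order there. Throughout, $d_1\ge128$ is large and $c_1$ is small, depending only on $K$.

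\subsection{Reduction to a second moment}
\begin{lemma}\label{lem:test}
Let $p\ge256$ and $\delta\le1/2$. Suppose that $\cM$ contains a law $P$ and at least $p/4$ laws $Q_l\propto e^{F_l}P$, with $|F_l|\le1$ and $\E_PF_l^2\le v$. Suppose that no output is correct for two of these models. Then an estimator that is correct with probability at least $1-\delta$ under each of them needs $n\ge\log(p/\delta)/(4e^4v)$.
\end{lemma}
\begin{proof}
Bounding the KL divergence by the chi-square divergence gives
\[
\mathrm{KL}(Q_l\|P)\le\frac{\E_P(e^{F_l}-1)^2}{(\E_Pe^{F_l})^2}\le e^4v.
\]
The events that the output is correct for $Q_l$ are disjoint, and under $P$ their union has probability at most $\delta$. One of them thus has probability at most $4\delta/p$ under $P$, and at least $1/2$ under its own $Q_l$. By the data processing inequality,
\[
n\,\mathrm{KL}(Q_l\|P)\ge\tfrac12\log\frac p{4\delta}-\log2\ge\tfrac14\log\frac p\delta.\qedhere
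\]
\end{proof}

\subsection{The base model}
Let $\psi_t(x)=x^t$ for the polynomial basis and $\psi_t(x)=\cos\pi tx$ for the harmonic basis. Define
\[
w=\frac1K\sum_{t=1}^K\psi_t,\qquad z=1-w,\qquad u=(1-\psi_1)^K=b_0+\sum_{t=1}^Kb_t\psi_t.
\]
In the polynomial case $b_t=(-1)^t\binom Kt$. In the harmonic case $b_0=2^{-K}\binom{2K}K$ and $b_t=(-1)^t2^{1-K}\binom{2K}{K-t}$ for $t\ge1$. In both cases $b_0>0$ and no $b_t$ vanishes.

Since $0\le1-\psi_t\le t^2(1-\psi_1)$, we have $z\asymp1-\psi_1$, and so $0\le u\le Cz^K$. Let $\nu$ be the uniform law on $[-1,1]$. Then $\nu(z\le s)\asymp s^\varsigma$ for $0<s\le1$, with $\varsigma=1$ in the polynomial case and $\varsigma=1/2$ in the harmonic case.

Let $\mu_\lambda\propto e^{-\lambda z}\nu$. For $\lambda\ge1$, its normalizing constant is at least $c\lambda^{-\varsigma}$. Splitting according to $j-1\le\lambda z<j$ gives, for $q\ge1$,
\begin{equation}\label{eq:mu}
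\int z^q\,d\mu_\lambda\le C\lambda^\varsigma\sum_{j\ge1}(j/\lambda)^{q+\varsigma}e^{-(j-1)}\le C_q\lambda^{-q}.
\end{equation}

Put $N=d-1$ and $\beta=\tmax/2\ge1/2$, so that $\beta N\asymp\gamma$. A \emph{cluster} consists of disjoint sets $V,V'$ of $N$ nodes each, with density proportional to
\[
\exp\big(\beta(WW'+W+W')\big),\qquad W=\sum_{i\in V}w(x_i),\quad W'=\sum_{j\in V'}w(x_j).
\]
Given $X_V$, the variables in $V'$ are i.i.d.\ with law $\mu_\lambda$, where $\lambda=\beta(1+W)$. The same holds with the two sides exchanged.

The base model $P$ consists of $\lfloor p/(2N)\rfloor$ independent clusters, with the remaining variables independent and uniform. The sets $V$ together contain at least $p/4$ nodes. In a cluster, each $\psi_t(x_i)$ has coefficient $\beta/K$, and each $\psi_t(x_i)\psi_s(x_j)$ with $i\in V$, $j\in V'$ has coefficient $\beta/K^2$. Take $c_1\le1/(4K^2)$. Then $P\in\cM$, and
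\begin{equation}\label{eq:room}
\text{these coefficients stay in $[\tmin,\tmax]$ when changed by at most $1/(4K^2)$.}
\end{equation}

\begin{lemma}\label{lem:cluster}
In a cluster, $\Prob(W\le N/2)\le2e^{-\beta N}$, and the same holds for $W'$. Every node $i$ of the cluster satisfies $\E[z(X_i)^q]\le C_q\gamma^{-q}$ for $q\ge1$.
\end{lemma}
\begin{proof}
We first find $c_2\in(0,1/2]$ such that $W\le N/2$ implies $WW'\le(1-c_2)N^2$, outside an event of probability at most $e^{-2\beta N}$. This is clear unless $W$ and $W'$ are both negative.

If $K\ge2$, then $\min w>-1$, because $\psi_1=-1$ forces $\psi_2=1$. This settles the negative case. If $K=1$, there is a $\nu$-preserving involution that sends $w$ to $-w$: either $x\mapsto-x$, or $x\mapsto x+1$ modulo $2$. Applied to all coordinates of a point with $W+W'\le-N$, it multiplies the density by at least $e^{2\beta N}$. So $\Prob(W+W'\le-N)\le e^{-2\beta N}$. Outside this event, negative $W$ and $W'$ satisfy $WW'\le N^2/4$.

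When $WW'\le(1-c_2)N^2$, the exponent of the density is at most $\beta((1-c_2)N^2+2N)$. When $z\le c_2/4$ at every node, the exponent is at least $\beta(1-c_2/2)N^2$. The latter set has $\nu^{\otimes2N}$-measure at least $e^{-CN}$. Hence, for large $d_1$,
\[
\Prob\big(WW'\le(1-c_2)N^2\big)\le\exp\big(-c_2\beta N^2/2+2\beta N+CN\big)\le e^{-\beta N}.
\]
This proves the first claim. For the second, condition on the opposite side of the cluster. Use \eqref{eq:mu} when the sum over that side exceeds $N/2$, and $z\le2$ otherwise.
\end{proof}

\subsection{The alternatives}
\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
For each pair $i\ne i'$ in the set $V$ of one cluster, let
\[
F=a\,u(x_i)u(x_{i'}),\qquad a=\tmin\big/\min_{t\ge1}b_t^2.
\]
There are at least $p/4$ such pairs. Tilting $P$ by $e^F$ adds the edge $\{i,i'\}$, so the degrees are at most $N+1=d$. The new coefficients $ab_tb_s$ have absolute values in $[\tmin,C\tmin]$. The node coefficients at $i$ and $i'$ change by $ab_0b_t$. For small $c_1$, \eqref{eq:room} shows that the new model is in $\cM$, and $|F|\le1$. All these models have different graphs. By Cauchy--Schwarz and Lemma \ref{lem:cluster},
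\[
\E_PF^2\le a^2\,\E_P[u(X_i)^4]\le C\tmin^2\gamma^{-4K}.
\]
Lemma \ref{lem:test} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $g(\lambda)=\int u\,d\mu_\lambda$ and $\lambda_0=\beta(N+1)$. By \eqref{eq:mu}, $0\le g(\lambda_0)\le b_0/2$ for large $d_1$. For each cluster and each $i\in V$, let
\[
F=\frac aN\,u(x_i)\sum_{j\in V'}\big(u(x_j)-g(\lambda_0)\big),\qquad a=\frac{6\alpha}{b_0|b_1|}.
\]
Tilting by $e^F$ changes only coefficients that are already nonzero, each by at most $C\alpha$. For small $c_1$, the new model is in $\cM$ by \eqref{eq:room}, it has the same graph as $P$, and $|F|\le1$. The coefficient of $\psi_1(x_i)$ changes in absolute value by $a|b_1|(b_0-g(\lambda_0))\ge3\alpha$. The node parameters of all other nodes in the sets $V$ are unchanged. So no output is within $\alpha$ of two of the models.

Conditioning on $X_V$ gives, with $\lambda=\beta(1+W)$,
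\[
\E_PF^2=a^2\,\E_P\Big[u(X_i)^2\Big(\frac{\mathrm{Var}_{\mu_\lambda}(u)}N+\big(g(\lambda)-g(\lambda_0)\big)^2\Big)\Big].
\]
The event $W\le N/2$ contributes at most $Ca^2e^{-\beta N}$. Outside this event, \eqref{eq:mu} gives $\mathrm{Var}_{\mu_\lambda}(u)\le C\gamma^{-2K}$. It also gives $|g'(t)|=|\mathrm{Cov}_{\mu_t}(u,z)|\le C\gamma^{-K-1}$ for $t\in[\lambda,\lambda_0]$. By Lemma \ref{lem:cluster} and Minkowski's inequality, $\lambda_0-\lambda=\beta\sum_{l\in V}z(X_l)$ has $L^4$ norm at most $C$. The $L^4$ norm of $u(X_i)$ is at most $C\gamma^{-K}$. By Cauchy--Schwarz and $d\le\gamma$,
\[
\E_PF^2\le Ca^2\big(\gamma^{-4K}/N+\gamma^{-4K-2}+e^{-\beta N}\big)\le C\alpha^2\gamma^{-4K}/d.
\]
Lemma \ref{lem:test} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
Use the polynomial base model with $K=1$, which involves only the statistic $x$. For each pair $i\ne i'$ in a set $V$, let $F=\tmin\varphi(x_i)\varphi(x_{i'})$. Tilting by $e^F$ adds one edge and keeps the model in $\cM$, and $|F|\le1$. The function $\varphi$ vanishes unless $z\ge1$, and $\mu_\lambda(z\ge1)\le C\lambda e^{-\lambda}$ for $\lambda\ge1$. By Lemma \ref{lem:cluster},
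\[
\E_PF^2\le\tmin^2\Big(2e^{-\beta N}+\sup_{\lambda\ge\beta N/2}C\lambda e^{-\lambda}\Big)\le C\tmin^2e^{-c\gamma}.
\]
Lemma \ref{lem:test} completes the proof.
\end{proof}

\end{document}
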